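# Global Convergence of the Gaussian Markov Improvement Algorithm: Re-estimation and Exact Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Gaussian Markov Improvement Algorithm (GMIA) solves discrete optimization via simulation problems by combining a Gaussian Markov random field with complete expected improvement (CEI). It is known to simulate every solution infinitely often if the outputs have finite variance and the parameters of the field are eventually frozen. We show that finite means suffice, even under arbitrary bounded changes of the parameters. With finite variances, the mean and scale of the field may instead be refitted by unconstrained maximum likelihood on every iteration. We then determine how often each solution is simulated. Inferior solutions receive linear effort when the optimum is unique and, under bounded updating, logarithmic effort when it is not, with explicit constants in both cases. Finally, for bounded updating and a nonparametric class of output distributions, we give matching upper and lower bounds on the tail of the last incorrect selection and on the error of the CEI stopping rule.

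## 1 Introduction

In discrete optimization via simulation (DOvS), the objective function is observed only with noise, so no finite experiment is certain to reveal an optimal solution. The usual substitute for certainty is a proof of convergence. Such a proof is most useful when it allows the algorithm to keep learning its model, and when it says how quickly the limit is approached.

Salemi et al. [2015] introduced GMIA, which models the objective as a Gaussian Markov random field (GMRF). Each iteration simulates the sample-best solution and the solution with the largest CEI. Their Theorem 1 states that every solution is simulated infinitely often with probability 1. It assumes finite output variances and at most finitely many parameter updates, and it gives no rate. Later work, such as Li and Song [2020] and Semelhago et al. [2021], has mainly reduced the cost of an iteration.

More is known about related ranking and selection procedures. Ryzhov [2016] showed that ordinary expected improvement gives inferior solutions only logarithmic effort. Qin et al. [2017] and Chen and Ryzhov [2019] found the limiting allocations of two CEI-based rules and linked them to the optimal allocations of Glynn and Juneja [2004] and Russo [2020]. Both CEI analyses assume independent priors, normal outputs, known variances and a unique optimum.

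A good limiting allocation does not imply a small probability of error. Wu and Zhou [2018] proved a polynomial lower bound on the error of optimal computing budget allocation. Li and Wan [2026] proved that, with unknown normal variances, no consistent procedure that tracks the optimal allocation has exponentially small error. Neither result identifies the order of decay. Tied means are a further known obstacle [Jourdan et al., 2022, Bandyopadhyay et al., 2024]. For a top-two rule with Bernoulli outputs, Nguyen and Dam [2026] allow ties among inferior solutions and give a polynomial upper bound on the tail of the stabilization time.

Our first contribution is to prove convergence of GMIA without freezing its parameters. The difficult case is maximum likelihood, because the fitted variance of the field can collapse to zero when the simulated solutions have equal objective values. In noise-free continuous problems, such a collapse can prevent expected improvement from converging [Bull, 2011]. We show that simulation noise repeatedly raises the fitted variance enough for GMIA to escape.

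A second contribution is to replace "infinitely often" by exact almost sure rates. For a unique optimum, the limit is the top-two allocation that gives half of the effort to the best solution, and our balancing argument follows Qin et al. [2017] and Russo [2020]. What is new is its validity for GMIA, with a correlated and refitted prior, estimated variances and nonnormal outputs. For multiple optima, we find that inferior solutions instead receive logarithmic effort, in the proportions that Ryzhov [2016] obtained for ordinary expected improvement.

A third contribution is the exact order of the error probability. The lower bounds use an idea of Wu and Zhou [2018], namely that one very small sample variance can keep a solution from being revisited. We identify which solutions must be affected, and we prove that no other cause of error has larger order.

Section 2 defines the algorithm and two ways of updating its parameters. Section 3 gives the almost sure results, Section 4 gives the error probabilities, and Section 5 summarizes. All proofs are in the appendices.

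## 2 A Framework for Analyzing GMIA

### 2.1 GMIA Outline

Let $\mathcal X$ contain $n\ge3$ solutions. The outputs $Y_1(x),Y_2(x),\ldots$ at $x$ are i.i.d. with finite mean $y(x)$. Let $y_{\min}$ be the minimum of $y$, let $\mathcal X_{\min}$ be the set of minimizers, and put $\Delta(x)=y(x)-y_{\min}$. We do not assume that $y$ is drawn from the GMRF.

A *visit* to a solution consists of $r\ge2$ replications. After $k$ visits, with $j=kr$, the sample mean and its estimated variance are

$$
\bar Y^{(k)}(x)=\frac1j\sum_{i=1}^jY_i(x),\qquad
v^{(k)}(x)=\frac1{j^2}\Big(\gamma+\sum_{i=1}^j\big(Y_i(x)-\bar Y^{(k)}(x)\big)^2\Big).
$$

Here $\gamma\ge0$ is the constant in Appendix B of Salemi et al. [2015]. We take $\gamma>0$ if the outputs have atoms, so that $v^{(k)}(x)>0$ with probability 1.

Each solution in a nonempty initial design $\Xi_0$ is visited once. Let $N_s(x)\le s+1$ count the visits to $x$ before stage $s=0,1,\ldots$, and let $r_s(x)=rN_s(x)$. A *design point* is a solution with $N_s(x)\ge1$, and its current statistics are denoted by $\bar Y_s(x)$ and $v_s(x)$. For other solutions we put $v_s(x)=\infty$.

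At stage $s$ the GMRF has mean $\mu_s$ and precision matrix $Q_s$. With $D_s=\operatorname{diag}(1/v_s(x))$, its conditional precision matrix and mean are

$$
\bar Q_s=Q_s+D_s,\qquad M_s=\mu_s+\bar Q_s^{-1}D_s(\bar Y_s-\mu_s).
$$

The *sample best* $\tilde x_s$ is a design point with the smallest sample mean. For $x\ne\tilde x_s$, with $e_x$ a standard basis vector, let

$$
g_s(x)=M_s(x)-M_s(\tilde x_s),\qquad
V_s(x)=(e_x-e_{\tilde x_s})^\top\bar Q_s^{-1}(e_x-e_{\tilde x_s}).
$$

Then $\mathrm{CEI}_s(x)=\psi(g_s(x),V_s(x))$, where $\psi(g,V)=\mathrm E[(\sqrt V Z-g)^+]$ and $Z$ is standard normal. The *challenger* is a solution $x\ne\tilde x_s$ with the largest CEI, and $\mathrm{CEI}^*_s$ denotes this largest value. Ties may be broken by any rule.

Stage $s$ visits the sample best and the challenger. The stopping stage is $\tau_\delta=\inf\{s:\mathrm{CEI}^*_s<\delta\}$. For the analysis, we let the algorithm continue past it.

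### 2.2 Parameter Estimation

We consider two schemes.

**Bounded updating.** The parameters may change in any way, provided that for some finite $K\ge1$, which may depend on the sample path,

$$
\|\mu_s\|_\infty\le K,\qquad K^{-1}I\preceq Q_s\preceq KI\qquad\text{for all }s. \tag{1}
$$

Any positive definite precision matrix updated finitely often is covered, so this includes the setting of Salemi et al. [2015].

**Likelihood updating.** Here $\mu_s=\beta_s\mathbf 1$ and $Q_s=P_s/\lambda_s$. The matrix $P_s$ may be chosen in any way subject to $K^{-1}I\preceq P_s\preceq KI$. Let $\Sigma$ be the submatrix of $P_s^{-1}$ indexed by the design points, and let $\Sigma_\epsilon=\operatorname{diag}(v_s(x))$ on those points. The pair $(\beta_s,\lambda_s)$ minimizes

$$
\mathcal L(\beta,\lambda)=\log\det(\lambda\Sigma+\Sigma_\epsilon)
+(\bar Y_s-\beta\mathbf 1)^\top(\lambda\Sigma+\Sigma_\epsilon)^{-1}(\bar Y_s-\beta\mathbf 1)
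$$

over all of $\mathbb R\times[0,\infty)$. A minimizer exists because $\mathcal L$ is continuous and coercive. If $\lambda_s=0$, then every CEI is zero and any $x\neq\tilde x_s$ may be the challenger.

In the parameterization of Salemi et al. [2015], $\lambda=1/\theta_0$, and $P$ is determined by the conditional correlations $\theta_1,\theta_2,\ldots$. Likelihood updating therefore covers joint maximum likelihood at every stage, with only these correlations confined to a compact set on which $P$ is positive definite. One such set is given by $\theta_i\ge0$ and $\sum_{i\ge1}\theta_i\le1/2$.

## 3 Asymptotic Convergence of GMIA

We use the following assumptions only where stated.

1. $0<\sigma^2(x)=\operatorname{Var}[Y_1(x)]<\infty$ for all $x$.
2. The output sequences of different solutions are independent.

### 3.1 Convergence without Frozen Parameters

We prove the following in Appendix B.

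**Theorem 1.** *Suppose that GMIA uses either*

*(a) bounded updating, or*

*(b) likelihood updating, with Assumptions 1–2.*

*Then, with probability 1, every solution is simulated infinitely often and $\tilde x_s\in\mathcal X_{\min}$ for all large $s$.*

Part (a) needs no moment beyond the one that defines the optimization problem. Part (b) allows the fitted precision to be unbounded, or even infinite.

### 3.2 Allocation of Simulation Effort

Suppose first that $\mathcal X_{\min}=\{x^*\}$. For $x\ne x^*$ and $a>0$, let

$$
G_x(a)=\frac{r\Delta(x)^2}{2\left(\sigma^2(x^*)+\sigma^2(x)/a\right)}.
$$

Each $G_x$ increases continuously and strictly from zero. Hence there are unique positive numbers $\Gamma$ and $\alpha(x)$ such that $G_x(\alpha(x))=\Gamma$ for all $x\ne x^*$ and $\sum_{x\ne x^*}\alpha(x)=1$. The next theorem is proved in Appendix C.

**Theorem 2.** *Under the hypotheses of Theorem 1 and Assumption 1, the following hold with probability 1.*

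*(i) If $\mathcal X_{\min}=\{x^*\}$, then*

$$
\frac{N_s(x^*)}s\to1,\qquad \frac{N_s(x)}s\to\alpha(x)\quad(x\ne x^*),\qquad
\mathrm{CEI}^*_s=e^{-(\Gamma+o(1))s}.
$$

*(ii) If $|\mathcal X_{\min}|\ge2$ and updating is bounded, then $N_s(x)=s^{1-o(1)}$ for every $x\in\mathcal X_{\min}$, and*

$$
\frac{r_s(x)}{\log s}\to\frac{\sigma^2(x)}{\Delta(x)^2}\quad(x\notin\mathcal X_{\min}),\qquad
\mathrm{CEI}^*_s=s^{-1/2+o(1)}.
$$

None of these limits depends on the GMRF. Under bounded updating every CEI is positive, so $\tau_\delta\to\infty$ as $\delta\downarrow0$. Theorem 2 then gives $\tau_\delta\sim\Gamma^{-1}\log(1/\delta)$ for a unique optimum and $\tau_\delta=\delta^{-2+o(1)}$ otherwise.

## 4 The Probability of Incorrect Selection

In this section $y$ is not constant, updating is bounded, and $K$ and $\Xi_0$ are nonrandom. We add two assumptions.

3. Each output has a bounded density and finite moments of all orders, and $\gamma=0$.
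4. The densities are continuous and positive on a half-line $(u_0,\infty)$ with $u_0<y_{\min}$, and $|\Xi_0|\ge2$.

The distributional conditions hold, for example, for normal, lognormal and exponential outputs. Put

$$
\nu=(r-1)/2.
$$

We write $a\asymp b$ if $a/b$ eventually stays between two positive constants. The results of this section are proved in Appendix D.

### 4.1 The Last Incorrect Selection

Let $T$ be the last stage with $\tilde x_s\notin\mathcal X_{\min}$, or $-1$ if there is none. It is finite by Theorem 1.

**Theorem 3.** *Under Assumptions 2–4, the following hold as $s\to\infty$.*

*(i) If all values of $y$ are distinct, then $\Pr\{T\ge s\}\asymp s^{-\nu}$.*

*(ii) Suppose that the optimum is unique but some value of $y$ is repeated. Let $y^\circ$ be the smallest repeated value, $F^\circ=\{x:y(x)<y^\circ\}$ and $q=|F^\circ|$. If $\Xi_0\not\subseteq F^\circ$, then $\Pr\{T\ge s\}\asymp(\log s)^{-q\nu}$.*

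*(iii) If the optimum is not unique, then $\Pr\{T\ge s\}\asymp(\log s)^{-\nu}$.*

*In (i) and (ii), $\Pr\{\tilde x_s\notin\mathcal X_{\min}\}$ has the same order as $\Pr\{T\ge s\}$. The upper bounds require neither Assumption 4 nor the condition on $\Xi_0$.*

Thus, with distinct values, $\mathrm E[T]$ is finite exactly when $r\ge4$. A single tie, even between inferior solutions, changes the decay from polynomial to logarithmic.

### 4.2 The CEI Stopping Rule

**Theorem 4.** *Under Assumptions 2–4, if $\mathcal X_{\min}=\{x^*\}$, then as $\delta\downarrow0$,*

$$
\Pr\{\tilde x_{\tau_\delta}\ne x^*\}\asymp\mathrm E[\Delta(\tilde x_{\tau_\delta})]\asymp\big(\log(1/\delta)\big)^{-\nu}.
$$

*The upper bounds also hold for multiple optima, and without Assumption 4.*

The upper bound is a guarantee at termination that does not rely on the GMRF being a correct model. The lower bound shows that, for fixed $r$ and all sufficiently small $\delta$, the expected optimality gap exceeds $\delta$.

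## 5 Summary

GMIA remains globally convergent when its parameters are re-estimated on every iteration, and under bounded updating it needs only finite means. Ties in the objective decide whether its effort at inferior solutions is linear or logarithmic. The order of its error probability is determined by the ties and by the number of replications per visit.

These results hold for fixed $n$, and their constants may depend on $n$. We have proved Theorems 2(ii), 3 and 4 only for bounded updating, and we have not treated the multiresolution algorithm.

# Appendix

The only outside results used are classical theorems on i.i.d. sequences and martingales; see Durrett [2019]. The letters $c$ and $C$ denote positive finite constants that may change from line to line. They may depend on the sample path in Appendices B and C, but not in Appendix D.

## A Bounds on the Conditional Distribution and CEI

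For $x\ne\tilde x_s$, define

$$
w_s(x)=v_s(x)+v_s(\tilde x_s),\qquad d_s(x)=\bar Y_s(x)-\bar Y_s(\tilde x_s)\ge0 .
$$

If $x$ is not a design point, then $w_s(x)=\infty$ and every term divided by it is read as zero. We drop $s$ and $x$ when they are clear.

**Lemma 1.** *The function $\psi$ is decreasing in $g$ and increasing in $V$, and $\psi(ag,a^2V)=a\psi(g,V)$ for $a>0$. Moreover,*

$$
\frac{\sqrt V}{6}\exp\Big\{-\frac12\Big(\frac{|g|}{\sqrt V}+1\Big)^2\Big\}
\le\psi(g,V)\le g^-+\sqrt V\exp\Big\{-\frac{(g^+)^2}{2V}\Big\}. \tag{2}
$$

*Proof.* The first claims follow from the definition and Jensen's inequality. Let $\phi$ be the standard normal density. For $z\ge0$, we have $\psi(z,1)=\int_0^\infty u\,\phi(z+u)\,du$. Restricting the integral to $[0,1]$ gives the lower bound $\phi(z+1)/2$, and $\phi(z+u)\le\phi(z)e^{-u^2/2}$ gives the upper bound $\phi(z)$. This proves (2) for $g\ge0$. For $g<0$, use $\psi(|g|,V)\le\psi(g,V)\le|g|+\psi(0,V)$. □

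The next lemma limits the influence of the GMRF.

**Lemma 2.** *For any positive definite $Q$ with spectral norm $\|Q\|$,*

$$
1/w\le1/V\le\|Q\|+1/w. \tag{3}
$$

*There is also a constant $A=A(n,K)\ge1$ with the following property. Suppose that the bounds in (1) hold at the current stage and that all current sample means lie in $[-R,R]$, where $R\ge1$. Then every design point $x\ne\tilde x$ satisfies*

$$
|g-d|\le AR\sqrt w,\qquad \mathrm{CEI}(x)\le AR\sqrt w, \tag{4}
$$

*and every solution $x\ne\tilde x$ satisfies*

$$
\log\frac1{\mathrm{CEI}(x)}\le AR^2+\frac{2d^2}w+\frac12\log\Big(1+\frac1w\Big)
\le AR^2+\frac{1+2d^2}{w}. \tag{5}
$$

*Proof.* For some $\varepsilon>0$ we have $\varepsilon I+D\preceq\bar Q\preceq\|Q\|I+D$. Inverting gives $V\le w$ and

$$
V\ge\frac1{\|Q\|+1/v(x)}+\frac1{\|Q\|+1/v(\tilde x)}\ge\frac1{\|Q\|+1/w},
$$

which is (3).

The vector $M$ minimizes

$$
(z-\mu)^\top Q(z-\mu)+\sum_{\text{design points }x}\frac{(z(x)-\bar Y(x))^2}{v(x)} .
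$$

Taking $z=\bar Y$ at the design points and $z=\mu$ elsewhere shows that the minimum is at most $nK(R+K)^2$. Therefore $\|M-\mu\|^2\le nK^2(R+K)^2$, and $(M(x)-\bar Y(x))^2\le nK(R+K)^2v(x)$ at design points. Hence, for some $A_0=A_0(n,K)$, we have $|g|\le A_0R$ for all $x\neq\tilde x$, and $|g-d|\le A_0R\sqrt w$ at design points. Since $d\ge0$, (2) and (3) give $\mathrm{CEI}(x)\le(A_0R+1)\sqrt w$.

Finally, (2) implies $\log(1/\psi)\le3+g^2/V+\frac12\log(1/V)$. By (3),

$$
g^2/V\le(K+2)A_0^2R^2+2d^2/w,\qquad 1/V\le K(1+1/w).
$$

Choosing $A$ large enough proves (4) and (5). □

Under likelihood updating, the likelihood equation takes the place of (1).

**Lemma 3.** *Under likelihood updating, let $v_{\min}$ and $v_{\max}$ be the extreme values of $v$ over the design points, and let the sample means lie in $[-R,R]$. Then $\lambda\le K(K+v_{\max})e^{KR^2}$, and every design point $x\ne\tilde x$ satisfies*

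$$
d\le(2K\lambda+w)\,K\sqrt{n/v_{\min}}. \tag{6}
$$

*If $\lambda>0$, then*

$$
\|M-\beta\mathbf 1\|\le\sqrt{nK\lambda},\qquad
|M(x)-\bar Y(x)|\le v(x)\sqrt{nK/\lambda}\quad\text{at design points}. \tag{7}
$$

*Proof.* Note that $K^{-1}I\preceq\Sigma\preceq KI$. If there are $n_2$ design points and $\lambda>0$, then

$$
n_2\log(\lambda/K)\le\mathcal L(\beta,\lambda)\le\mathcal L(0,1)\le n_2\big(\log(K+v_{\max})+KR^2\big).
$$

This gives the bound on $\lambda$.

Let $u=(\lambda\Sigma+\Sigma_\epsilon)^{-1}(\bar Y-\beta\mathbf 1)$. The right derivative of $\mathcal L$ in $\lambda$ is nonnegative at a minimizer, including one with $\lambda=0$. Thus

$$
u^\top\Sigma u\le\operatorname{tr}\big((\lambda\Sigma+\Sigma_\epsilon)^{-1}\Sigma\big)
\le\min\{n/\lambda,\;nK/v_{\min}\}.
$$

The second term of the minimum gives $\|u\|\le K\sqrt{n/v_{\min}}$. Subtracting two coordinates of $\bar Y-\beta\mathbf 1=\lambda\Sigma u+\Sigma_\epsilon u$ now gives (6).

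For $\lambda>0$, extend $u$ by zero to $\mathcal X$. The covariance form of the conditional mean is $M-\beta\mathbf 1=\lambda P^{-1}u$, so

$$
(M-\beta\mathbf 1)^\top P(M-\beta\mathbf 1)=\lambda^2u^\top\Sigma u\le n\lambda .
$$

At design points $\bar Y(x)-M(x)=v(x)u(x)$, and $\|u\|^2\le nK/\lambda$. These facts prove (7). □

## B Global Convergence Proof

We examine the algorithm at stages when both selected solutions have been visited often. The counting argument is of the kind used for pair-sampling bandit algorithms [Kalyanakrishnan et al., 2012].

**Lemma 4.** *Let $t_m$ be the first stage at which the sample best and the challenger have each already had at least $m\ge1$ visits. Then $m-1\le t_m\le nm$.*

*Proof.* Every earlier stage increases $\sum_x\min\{N_s(x),m\}$ by at least 1, and this sum is at most $nm$. The lower bound follows from $N_s(x)\le s+1$. □

The next lemma shows that noise separates even tied solutions, over windows long enough to contain the visit counts at stage $t_m$.

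**Lemma 5.** *Under Assumptions 1–2, with probability 1,*

$$
\limsup_{m\to\infty}\ \sqrt m\,\min\big\{|\bar Y^{(k)}(x)-\bar Y^{(l)}(x')|:\ x\ne x',\ m\le k,l\le(n+1)m\big\}=\infty .
$$

*Proof.* Number the solutions $x_1,\ldots,x_n$ and fix a positive integer $\Lambda$. Let $\mathcal E_m$ be the event that

$$
\big|\sqrt m\,(\bar Y^{(k)}(x_i)-y(x_i))-3\Lambda i\big|<\Lambda
\qquad\text{for all } i \text{ and all } m\le k\le(n+1)m.
$$

Consider the piecewise linear process that starts at 0 and equals $k(\bar Y^{(k)}(x_i)-y(x_i))/\sqrt m$ at time $k/m$. By Donsker's theorem, it converges weakly on $[0,n+1]$ to a nondegenerate Brownian motion. The set of paths

$$
\Big\{f:\ \sup_{1\le t\le n+1}|f(t)/t-3\Lambda i|<\Lambda\Big\}
$$

is open and has positive probability under this limit. By independence, $\liminf_m\Pr\{\mathcal E_m\}>0$.

It follows that $\mathcal E_m$ occurs infinitely often with positive probability. That event is unchanged by finite permutations of the i.i.d. vectors $(Y_j(x))_{x\in\mathcal X}$, so it has probability 1 by the Hewitt–Savage law.

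On $\mathcal E_m$, the sample means in the lemma differ by at least $\Lambda/\sqrt m$ if $y(x)=y(x')$. For large $m$ the same holds if $y(x)\ne y(x')$. Intersecting over $\Lambda$ completes the proof. □

*Proof of Theorem 1.* By the strong law, $\bar Y^{(k)}(x)\to y(x)$, so

$$
R=\max\Big\{1,\ \sup_{k,x}|\bar Y^{(k)}(x)|\Big\} \tag{8}
$$

is finite. The strong law also gives $\max_{i\le j}|Y_i(x)|=o(j)$. Hence

$$
\sum_{i\le j}Y_i(x)^2\le\max_{i\le j}|Y_i(x)|\sum_{i\le j}|Y_i(x)|=o(j^2),
$$

and $v^{(k)}(x)\to0$.

Fix such a sample path, and suppose that some solution $x'$ is visited finitely often. Then $1/v_s(x')\le C$ for all $s$. For large $m$, the solution $x'$ is not the sample best at stage $t_m$.

(a) At stage $t_m$ the challenger has $w\to0$ as $m\to\infty$, so $\mathrm{CEI}^*_{t_m}\to0$ by (4). On the other hand, (5) with $d\le2R$ shows that $\mathrm{CEI}_{t_m}(x')\ge c$. This is a contradiction.

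(b) Under Assumption 1, $kv^{(k)}(x)\to\sigma^2(x)/r$, so $c/k\le v^{(k)}(x)\le C/k$ for all $k$. By Lemma 3, $\lambda_s\le C$.

Let $m\to\infty$ along a sequence that attains the limit superior in Lemma 5, and consider stage $t_m$. All visit counts are at most $(n+1)m$, so $v_{\min}\ge c/m$. The challenger has $w\le C/m$ and $\sqrt m\,d\to\infty$. By (6), $\sqrt m\,d\le C(m\lambda+1)$, and therefore

$$
m\lambda\to\infty .
$$

In particular, $\lambda>0$ eventually. By (7), the challenger has $g\ge-w\sqrt{nK/\lambda}$. Then (2) and (3) give

$$
\mathrm{CEI}^*\le w\sqrt{nK/\lambda}+\sqrt w=O(m^{-1/2})=o(\sqrt\lambda).
$$

For $x'$, (7) gives $g\le2\sqrt{nK\lambda}$, and (3) gives $V\ge(K/\lambda+C)^{-1}\ge c\lambda$. By Lemma 1,

$$
\mathrm{CEI}(x')\ge\sqrt\lambda\;\psi(2\sqrt{nK},c).
$$

This eventually exceeds $\mathrm{CEI}^*$, which is again a contradiction.

In both cases every solution is visited infinitely often. Hence $\bar Y_s\to y$, and the sample best is eventually optimal. □

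## C Proof of the Allocation Rates

Fix a sample path on which Theorem 1 and the strong laws hold. Then $v_s(x)\sim\sigma^2(x)/r_s(x)\to0$ for every $x$. If the bounds in (1) hold for all large $s$, then (3) and (4) give $V_s(x)\sim w_s(x)$ and $g_s(x)\to\Delta(x)$ for $x\notin\mathcal X_{\min}$. By (2),

$$
\log\frac1{\mathrm{CEI}_s(x)}=(1+o(1))\frac{\Delta(x)^2}{2w_s(x)},\qquad x\notin\mathcal X_{\min}. \tag{9}
$$

*Proof of Theorem 2(i).* Eventually $\tilde x_s=x^*$, so

$$
N_s(x^*)=s+O(1),\qquad \sum_{x\ne x^*}N_s(x)=s+O(1). \tag{10}
$$

We first show that (9) also applies to likelihood updating. By (10), at each large stage some $x\ne x^*$ has $w\le C/s$ and $d\ge c$. Since $v_{\min}\ge c/s$, (6) yields $\lambda_s\ge c/\sqrt s$. By (7),

$$
d\le\sqrt{nK}\,\big(2\sqrt{\lambda_s}+w/\sqrt{\lambda_s}\big).
$$

The last term tends to zero, so $\lambda_s\ge c$. Lemma 3 gives $\lambda_s\le C$, and (7) at $x^*$ then bounds $\beta_s$. Thus the bounds in (1) hold for all large $s$, with a larger $K$.

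Under either scheme, (9) and (10) now give

$$
\log\frac1{\mathrm{CEI}_s(x)}=(1+o(1))\,s\,G_x\big(N_s(x)/s\big),\qquad x\ne x^*. \tag{11}
$$

Fix $\varepsilon>0$, and suppose that $s$ is large and $N_s(x)\ge(\alpha(x)+\varepsilon)s$. By (10), some $x'\ne x^*$ has $N_s(x')\le\alpha(x')s$. Since $G_x(\alpha(x)+\varepsilon)>\Gamma=G_{x'}(\alpha(x'))$, (11) shows that $x'$ has a larger CEI than $x$. So $x$ is not visited at stage $s$.

It follows that $\limsup_sN_s(x)/s\le\alpha(x)$ for every $x\ne x^*$. The $\alpha(x)$ sum to 1, so (10) forces $N_s(x)/s\to\alpha(x)$. Substituting in (11) gives the rate of $\mathrm{CEI}^*_s$. □

*Proof of Theorem 2(ii).* The Hartman–Wintner law of the iterated logarithm, together with $v^{(k)}\ge c/k$, gives with probability 1

$$
(\bar Y^{(k)}(x)-y(x))^2\le Cv^{(k)}(x)\log\log(k+15)\qquad\text{for all }k,x. \tag{12}
$$

Let $N^-_s=\min_{x\in\mathcal X_{\min}}N_s(x)$. For large $s$ the sample best is optimal. Choose another optimal solution $x$ so that $x$ or $\tilde x_s$ has exactly $N_s^-$ visits. Then $w\ge c/N_s^-$, and $d^2\le Cw\log\log s$ by (12). The first inequality in (5) yields

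$$
\log(1/\mathrm{CEI}^*_s)\le\tfrac12\log N^-_s+C\log\log s\le\big(\tfrac12+o(1)\big)\log s. \tag{13}
$$

Put $t=t_{\lfloor s/n\rfloor}$, so that $s/n-2\le t\le s$. By (4), $\mathrm{CEI}^*_t\le C/\sqrt s$. Applying (13) at stage $t$ gives

$$
N_s^-\ge N_t^-\ge s/(\log s)^C.
$$

This proves the claim for optimal solutions, and it shows that $v_s(\tilde x_s)=o(1/\log s)$.

Now let $x\notin\mathcal X_{\min}$. Since $\mathrm{CEI}_t(x)\le C/\sqrt s$, (9) gives $v_t(x)\le(1+o(1))\Delta(x)^2/\log s$. Hence

$$
r_s(x)\ge r_t(x)\ge(1-o(1))\frac{\sigma^2(x)}{\Delta(x)^2}\log s .
$$

Conversely, suppose that $x$ is the challenger at a large stage $s'$. Then (9) and (13) give $w_{s'}(x)\ge(1-o(1))\Delta(x)^2/\log s'$. The sample best contributes $o(1/\log s')$ to this sum, so

$$
r_{s'}(x)\le(1+o(1))\frac{\sigma^2(x)}{\Delta(x)^2}\log s'.
$$

Take $s'$ to be the last stage before $s$ at which $x$ is visited. Then $s'\to\infty$ and $r_s(x)=r_{s'}(x)+r$, which proves the limit for $r_s(x)$.

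Finally, (9) for inferior solutions and (4) for optimal ones give $\mathrm{CEI}^*_s\le s^{-1/2+o(1)}$. The reverse inequality is (13). □

## D Proof of the Error Probabilities

Fix $\eta>0$ such that distinct values of $y$ differ by at least $4\eta$. Under Assumption 4, also require $y_{\min}-3\eta>u_0$. Let $B=\max_x|y(x)|+\eta$.

### D.1 Upper Bounds

Let $\kappa(x)$ be the last $k$ with $|\bar Y^{(k)}(x)-y(x)|\ge\eta$, or 0 if there is none. We call $x$ *settled* at stage $s$ if $N_s(x)>\kappa(x)$. Once all solutions are settled, every subsequent sample best is optimal.

Under Assumption 3, a centered average of $k$ outputs, or of their squares, has $2p$th moment $O(k^{-p})$. Markov's inequality and a union bound therefore give, for a suitable $C$ and every $p$,

$$
\Pr\{\kappa(x)\ge m\}+\Pr\{v^{(k)}(x)>C/k\text{ for some }k\ge m\}=O(m^{-p}). \tag{14}
$$

The variable $R$ in (8) has moments of all orders, by Doob's $L^p$ inequality for the reverse martingale of sample means.

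The following quantities measure how precise an unsettled solution can appear:

$$
U_k(x)=\frac{1+\bar Y^{(k)}(x)^2}{v^{(k)}(x)},\qquad U(x)=\max_{1\le k\le\kappa(x)}U_k(x).
$$

An empty maximum is zero. The variables $U(x)$ are independent by Assumption 2.

**Lemma 6.** *For all $L>0$, $\Pr\{U(x)\ge L\}\le CL^{-\nu}$.*

*Proof.* Drop $x$, and let $j=kr$ and $\rho=\max_{i\le j}|Y_i-\bar Y^{(k)}|$. If $U_k\ge L$, then

$$
\rho\le j(1+|\bar Y^{(k)}|)/\sqrt L\le j(1+|Y_1|+\rho)/\sqrt L .
$$

When $L\ge4j^2$, this implies $|Y_i-Y_1|\le4j(1+|Y_1|)/\sqrt L$ for all $i\le j$. Condition on $Y_1$ and use the bounded density of $Y_2,\ldots,Y_{p+1}$. For each integer $1\le p\le j-1$, we obtain

$$
\Pr\{U_k\ge L\}\le C_p\,(j/\sqrt L)^p.
$$

Taking $C_p\ge2^p$ makes this valid for $L<4j^2$ as well.

Use $p=r-1$ for $k=1$ and $p=2r-2$ for $k\ge2$. By the Cauchy–Schwarz inequality,

$$
\Pr\{U\ge L\}\le\sum_{k\ge1}\Pr\{U_k\ge L,\ \kappa\ge k\}
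\le CL^{-\nu}\Big(1+\sum_{k\ge2}k^{r-1}\Pr\{\kappa\ge k\}^{1/2}\Big).
$$

The series converges by (14). □

*Proof of the upper bounds in Theorem 3.* Let $s$ be large, $m=\lfloor s/n\rfloor$ and $t=t_m\le s$. Let $a$ and $b$ be the sample best and the challenger at stage $t$. By (14), apart from an event of probability $O(s^{-p})$ for every $p$, both are settled and $w_t(b)\le C/s$. We work outside that event.

If $T\ge s$, then some solution is unsettled at stage $t$. Since $|\bar Y_t(a)|\le B$, inequality (5) has the following consequence for $L>0$.

> (∗) If $\mathrm{CEI}^*_t\le e^{-L}$ and $AR^2\le L/2$, then every solution is a design point at stage $t$, and every unsettled $x$ has $U(x)\ge cL$.

Indeed, (5) gives $(1+2d^2)/w\ge L/2$ for each $x\ne a$, while $d\le|\bar Y_t(x)|+B$ and $w\ge v_t(x)$.

*Case 1: $y(a)\ne y(b)$.* Here $d_t(b)\ge2\eta$. If $R^2\le\varepsilon s$ for a small enough constant $\varepsilon$, then (4) gives $g_t(b)\ge\eta$. By (2) and (3), $\mathrm{CEI}^*_t\le e^{-c_1s}$, where $c_1>0$ does not depend on $\varepsilon$. Reduce $\varepsilon$ so that $A\varepsilon\le c_1/2$. By (∗) and Lemma 6, this case contributes at most

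$$
\Pr\{R^2>\varepsilon s\}+\sum_x\Pr\{U(x)\ge cs\}=O(s^{-\nu})
$$

to $\Pr\{T\ge s\}$. It is the only possible case in part (i).

*Case 2: $y(a)=y(b)$.* Apart from an event of probability $O((\log s)^{-p})$ for every $p$, we have $AR^2\le(\log s)/6$. Then (4) gives $\mathrm{CEI}^*_t\le s^{-1/3}$. By (∗), every unsettled $x$ has $U(x)\ge c\log s$. Lemma 6 and a union bound prove part (iii).

In part (ii), $y(a)\ge y^\circ$ because $y(a)$ is a repeated value. Every $x\in F^\circ$ then satisfies

$$
\bar Y_t(x)\ge\bar Y_t(a)>y^\circ-\eta\ge y(x)+3\eta,
$$

so it is unsettled. Thus $q$ independent variables $U(x)$ are all at least $c\log s$. By Lemma 6, this has probability $O((\log s)^{-q\nu})$. □

*Proof of the upper bound in Theorem 4.* The stage $\tau_\delta$ is finite by Theorem 2. Let $L=\log(1/\delta)$ and fix $x^*\in\mathcal X_{\min}$. Suppose that $AR^2\le L/2$ and that the sample best $a$ at stage $\tau_\delta$ is not optimal. By (5), $x^*$ is a design point and satisfies $(1+2d^2)/w\ge L/2$.

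Write $\xi(x)=\bar Y_{\tau_\delta}(x)-y(x)$, so that

$$
0\le d=\xi(x^*)-\xi(a)-\Delta(a).
$$

Let $x'$ be whichever of $x^*$ and $a$ has the larger $|\xi|$. Then $|\xi(x')|\ge2\eta$ and $d\le2|\xi(x')|$. Hence $x'$ is unsettled and $U(x')\ge cL$. The probability of error is therefore at most

$$
\Pr\{AR^2>L/2\}+\sum_x\Pr\{U(x)\ge cL\}=O(L^{-\nu}).
$$

The expected gap is within constant factors of this probability because $\mathcal X$ is finite. □

### D.2 Lower Bounds

We construct an event on which the solutions in a set $F$ look poor and precisely measured after one visit.

**Lemma 7.** *Suppose that Assumptions 2–4 hold. Let $F\subset\mathcal X$ be nonempty, with $|\mathcal X\setminus F|\ge2$ and $\Xi_0\not\subseteq F$. There are constants $c>0$ and $C_1\ge2$ such that, for each $L\ge1$, the following hold on an event $\mathcal E(L)$ of probability at least $cL^{-\nu|F|}$.*

*(i) $|\bar Y^{(k)}(x)-y(x)|<\eta$ for all $k$ and all $x\notin F$.*

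*(ii) At every stage $t\le\tau_{\exp(-L)}$, we have $\tilde x_t\notin F$ and $N_t(x)\le1$ for all $x\in F$.*

*(iii) At these stages, $\log(1/\mathrm{CEI}^*_t)\le C_1(t+1)$. If the minimum of $y$ over $\mathcal X\setminus F$ is attained at least twice, then also $\log(1/\mathrm{CEI}^*_t)\le C_1\log(t+2)$.*

*The event $\mathcal E(L)$ involves only the first $r$ outputs of each solution in $F$.*

*Proof.* Set $H=16(1+B)$, $R_0=H+2$ and $\varepsilon=1/(2A^2R_0^2)$.

*The event.* For $x\in F$, require

$$
Y_1(x)\in[H+\tfrac12,H+\tfrac32],\qquad |Y_i(x)-Y_1(x)|\le\tfrac12\sqrt{\varepsilon/L}\quad(2\le i\le r).
$$

The density is bounded below on $[H,H+2]$, so this has probability at least $cL^{-\nu}$. It implies $\bar Y^{(1)}(x)\in[H,H+2]$ and $v^{(1)}(x)\le\varepsilon/L$.

For $x\notin F$, require for all $k$ that

$$
|\bar Y^{(k)}-y|<\eta,\qquad v^{(k)}\le\varepsilon,\qquad v^{(k)}\ge\frac{c_0}k,\qquad
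(\bar Y^{(k)}-y)^2\le\frac{v^{(k)}\log(k+1)}{c_0}. \tag{15}
$$

We show that this has positive probability for some $c_0>0$. Let $\xi_i=Y_i-y$ and $\rho=\min\{\eta/3,\sqrt{\varepsilon/2}\}$. By the strong law and stationarity, for a large enough $j_0$ there is positive probability that

$$
\Big|\sum_{i=j_0+1}^j\xi_i\Big|\le\rho j,\qquad \sum_{i=j_0+1}^j\xi_i^2\le\rho^2j^2\qquad\text{for all }j>j_0.
$$

Independently, there is positive probability that $|\xi_i|\le\rho$ for all $i\le j_0$. Together these give $|\bar Y^{(k)}-y|\le2\rho$ and $v^{(k)}\le2\rho^2$, and hence the first two conditions in (15). By the strong law and (12), the probability of the last two conditions tends to 1 as $c_0\downarrow0$. So a suitable $c_0$ exists, and it does not depend on $L$.

Let $\mathcal E(L)$ be the intersection of these independent events over $x\in\mathcal X$. It has the stated probability, and (i) holds on it.

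*Proof of (ii).* We use induction on $t$, starting from $N_0\le1$. Suppose that $N_t\le1$ on $F$. Some design point lies outside $F$ and has sample mean at most $B<H$, so $a=\tilde x_t\notin F$. Lemma 2 applies with $R=R_0$.

Apply (5) to a solution outside $F\cup\{a\}$. If it is a design point, then $d\le2B$. Since $AR_0^2\le1/\varepsilon\le1/v_t(a)$, in either case

$$
\log\frac1{\mathrm{CEI}^*_t}\le\frac{2+8B^2}{v_t(a)}. \tag{16}
$$

Now suppose that $t<\tau_{\exp(-L)}$ and that the challenger is a design point $x\in F$. It has $w\le2\varepsilon\le1$, and (4) gives $g\ge H-B-1\ge H/2$. By (2) and (3),

$$
\log\frac1{\mathrm{CEI}^*_t}\ge\frac{H^2}{8w}\ge\frac{16(1+B)^2}{\max\{v_t(x),v_t(a)\}} .
$$

If the maximum is $v_t(a)$, this contradicts (16). If it is $v_t(x)\le\varepsilon/L$, the right side exceeds $L$, which contradicts $t<\tau_{\exp(-L)}$. So no solution in $F$ is revisited at stage $t$, and the induction continues.

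*Proof of (iii).* The first bound follows from (16) and $v_t(a)\ge c_0/(t+1)$.

For the second, take two minimizers of $y$ over $\mathcal X\setminus F$. If one is not a design point, then (5) gives $\log(1/\mathrm{CEI}^*_t)\le AR_0^2$. Otherwise, (i) implies that $y(a)$ equals their common value. At least one of them differs from $a$, and by (15) it has

$$
d^2\le2w\log(t+2)/c_0,\qquad w\ge c_0/(t+1).
$$

The first inequality in (5) now gives the bound. □

*Proof of the lower bounds in Theorem 3.* For part (i), take $F=\{x^*\}$ and $L=C_1(s+1)$. On $\mathcal E(L)$, Lemma 7(iii) rules out $\tau_{\exp(-L)}\le s$. By Lemma 7(ii), $\tilde x_s\ne x^*$. Hence

$$
\Pr\{T\ge s\}\ge\Pr\{\tilde x_s\ne x^*\}\ge cs^{-\nu}.
$$

For part (ii), take $F=F^\circ$ and $L=C_1\log(s+2)$. The minimum of $y$ over $\mathcal X\setminus F^\circ$ is the repeated value $y^\circ$. The same argument gives $\Pr\{\tilde x_s\ne x^*\}\ge c(\log s)^{-q\nu}$.

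For part (iii), take $F=\{x'\}$ with $x'\notin\mathcal X_{\min}$, and $L=C_1\log(s+2)$. On $\mathcal E(L)$ we have $N_s(x')\le1$. Choose a constant integer $J\ge2$ such that

$$
\frac{H+2}J+\Big(1-\frac1J\Big)(y_{\min}-2\eta)<y_{\min}-\eta .
$$

Require in addition that $Y_{r+1}(x'),\ldots,Y_{Jr}(x')$ lie in $(y_{\min}-3\eta,\,y_{\min}-2\eta)$. This event is independent of $\mathcal E(L)$, and its probability is positive and does not depend on $s$.

On the intersection, $\bar Y^{(J)}(x')<y_{\min}-\eta$. By Theorem 1, there is almost surely a stage after $s$ at which $x'$ has had exactly $J$ visits. By Lemma 7(i), $x'$ is the sample best at that stage. Therefore $\Pr\{T\ge s\}\ge c(\log s)^{-\nu}$. □

*Proof of the lower bound in Theorem 4.* Apply Lemma 7(ii) with $F=\{x^*\}$ and $L=\log(1/\delta)$. On an event of probability at least $cL^{-\nu}$, the sample best at stage $\tau_\delta$ is not $x^*$, and its optimality gap is at least $4\eta$. □
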